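# Auxiliary Variables and the Cost of Decomposing AllDifferent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many clauses unit propagation needs to enforce domain consistency on AllDifferent, with $n$ variables and $n$ values in the direct encoding. Without auxiliary variables the answer is $4^{n\pm o(n)}$. We show that, for every $\varepsilon>0$, polynomially many auxiliary variables reduce it to $(2+\varepsilon)^n$. Our main result is that the base cannot go below 2. Any encoding with $2^{o(n^{1/3}/\log n)}$ auxiliary variables needs $2^{n-o(n)}$ clauses, even if it only has to detect failure. This gives the optimal base in the model of Bessiere, Katsirelos, Narodytska and Walsh, which allows polynomially many auxiliary variables.

## 1 Introduction

A SAT solver can imitate the propagator of a global constraint if it is given clauses on which unit propagation makes the same inferences. Small sets of such clauses exist for Table, Regular and Sequence [Bacchus, 2007]. For AllDifferent, domain consistency takes polynomial time [Régin, 1994], but Bessiere et al. [2009] proved that no polynomial set of clauses achieves it. They converted decompositions into monotone circuits and applied the $n^{\Omega(\log n)}$ bound of Razborov [1985] for perfect matching. Cavalar et al. [2025] have raised the circuit bound to $2^{n^{1/3-o(1)}}$, which is the strongest published bound we know. For monotone formulas, Raz and Wigderson [1992] proved $2^{\Omega(n)}$.

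The definition of Bessiere et al. treats two resources differently. It allows only polynomially many auxiliary variables, but it does not restrict the clauses. Auxiliary variables are known to save exponentially many clauses for some constraints [Kučera and Savický, 2020; Emdin et al., 2022]. It is therefore natural to ask what they save for AllDifferent, and how large the lower bound in this model really is.

We answer both questions at the level of the base of the exponential.

| Auxiliary variables | Minimum number of clauses |
|---|---|
| none | $4^{n\pm o(n)}$ |
| $O(n^{r+1})$, for fixed $r\ge1$ | between $2^{n-o(n)}$ and $\big(2(r+1)^{1/r}\big)^{n+o(n)}$ |
| any budget from $n^{\omega(1)}$ to $2^{o(n^{1/3}/\log n)}$ | $2^{n\pm o(n)}$ |

The main work is the lower bound $2^{n-o(n)}$. It implies the bound of Cavalar et al. on total size, and it is far stronger when auxiliary variables are limited. We do not prove $2^{n-o(n)}$ for an unlimited number of auxiliary variables.

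Several ideas in the proof come from earlier work. Testing matchings against two-colourings goes back to Razborov [1985]. Discarding thin sets of inputs and then passing to a spread set follows Garg et al. [2020]. Our mixing lemma is in the style of Gavinsky et al. [2007] and uses an inequality of Keevash and Lifshitz [2023]. Matchings that cross a cut in very few edges are central to Rothvoß [2017]. The new step is a switching argument that loses only $o(n)$ in the exponent.

## 2 Background

**AllDifferent.** The constraint $\mathrm{AllDifferent}_n$ has variables $X_1,\dots,X_n$ with values in $[n]$. An *edge* $(a,b)$ stands for $X_a=b$. The current domains form a set $D$ of edges. The solutions are the permutations $\pi\in\mathrm{Sym}(n)$, which we also view as sets of edges.

A *cut* is a pair $y=(S,T)$, where $S$ is a set of $h+1$ variables and $T$ is a set of $h$ values. We write $Y(n,h)$ for the set of cuts. The domains $D_y$ consist of all edges outside $S\times([n]\setminus T)$. They contain no permutation.

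**SAT.** The direct encoding has a Boolean variable $x_e$ for each edge. All other Boolean variables are *auxiliary*. We represent $D$ by the literals $\rho(D)=\{\neg x_e:e\notin D\}$.

**Definition 1.** A CNF is a *checker* for $\mathrm{AllDifferent}_n$ if unit propagation from $\rho(D)$ produces the empty clause exactly when $D$ contains no permutation. A checker is a *decomposition* if, whenever $D$ contains a permutation, unit propagation falsifies exactly those $x_e$ for which $e$ lies in no permutation contained in $D$.

Clauses may have any length. A CNF that relies on the $O(n^3)$ domain clauses of the direct encoding is taken to include them. We prove upper bounds for decompositions and lower bounds for checkers.

**Permutations.** Write $(n)_j=n(n-1)\cdots(n-j+1)$. Logarithms are binary unless written $\ln$. A nonempty set $A\subseteq\mathrm{Sym}(n)$ is *$K$-spread* if, for every partial matching $F$,
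$$\Pr_{\pi\in A}[F\subseteq\pi]\le K^{|F|}/(n)_{|F|}.$$
For an irreducible orthogonal representation $R_\lambda$ of $\mathrm{Sym}(n)$, put $M_\lambda=\mathbb E_{\pi\in A}R_\lambda(\pi)$. Matrices carry the Frobenius norm. If $A$ has density $\alpha$, Plancherel's identity says that
$$\sum_\lambda\dim(\lambda)\|M_\lambda\|^2=1/\alpha.\tag{1}$$
We use three further results.

**Fact 1** [Keevash and Lifshitz, 2023, Theorem 1.8]. There is an absolute constant $C$ such that, if $A$ is $K$-spread with density $\alpha$ and $1\le j\le\min\{\frac18\ln(1/\alpha),10^{-5}n\}$, then
$$\sum_{\lambda:\ \lambda_1=n-j}\dim(\lambda)\|M_\lambda\|^2\le\big(CK^2\ln(1/\alpha)/j\big)^j.$$

In their terminology $A$ is $\sqrt K$-global, and the left side is the level-$j$ weight of $1_A/\alpha$.

**Fact 2** [James, 1978; Filmus, 2016]. Let $j\le\min\{h,n-h\}$. Let $W_j$ be the space of functions on $\{0,1\}^n$ spanned by the products $\prod_{i=1}^j(z_{a_i}-z_{b_i})$ with $2j$ distinct indices. Then $W_j$ is the absolutely irreducible representation of shape $(n-j,j)$, and its dimension is
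$$d_j=\binom nj\frac{n-2j+1}{n-j+1}.$$
Restriction to the $h$-subsets of $[n]$ is injective on $W_j$. The images $V_j$ form an orthogonal decomposition of the space of functions on $h$-subsets.

**Fact 3** [O'Donnell, 2014, Theorem 9.21]. A polynomial $f$ of degree at most $d$ on the uniform Boolean cube satisfies $\|f\|_q\le(q-1)^{d/2}\|f\|_2$ for all $q\ge2$.

## 3 Decompositions of AllDifferent

We begin with the case of no auxiliary variables. Here the obvious encoding of Hall's theorem is essentially the only option.

**Theorem 1.** $\mathrm{AllDifferent}_n$ has a decomposition with no auxiliary variables and $O(n^24^n)$ clauses. Every checker with no auxiliary variables has $\Omega(4^n/n^4)$ clauses.

*Proof.* For the upper bound take the clause $\bigvee_bx_{1,b}$ and all clauses
$$\neg x_{a,b}\vee\bigvee_{e\in P\times Q}x_e,\qquad a\notin P,\quad b\notin Q,\quad |P|+|Q|=n.$$
Every permutation satisfies them. By Hall's theorem they remove every unsupported edge. If there is no solution, they remove all edges and the first clause fails.

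For the lower bound let $n\ge4$ and $y=(S,T)\in Y(n,\lfloor n/2\rfloor)$. Since propagation from $\rho(D_y)$ fails, some clause is initially false or unit. Its false literals are the $x_e$ for $e$ in a set $E\subseteq S\times([n]\setminus T)$, and it has at most one other literal $\ell$.

Choose $(a,b)\in D_y$ as follows. If $\ell$ is negative, let $\ell=\neg x_{a,b}$. If $\ell=x_{a,b'}$, take $b\in T\setminus\{b'\}$. If there is no $\ell$, take any edge of $D_y$.

Suppose a permutation $\pi$ contains $(a,b)$ and avoids $E$. Under $\rho(\pi)$ the clause is either false or removes $(a,b)$. In both cases the checker fails on $\pi$, which is impossible. So no such permutation exists, and Hall's theorem gives nonempty sets $P,Q$ with $P\times Q\subseteq E$ and $|P|+|Q|=n$.

Fix one such rectangle for each $E$. The pair $(S,[n]\setminus T)$ extends $(P,Q)$ by one element, so $E$ leaves at most $n$ possibilities for $y$. A clause gives at most $2n^2+1$ sets $E$, and there are $\Theta(4^n/n)$ cuts. ∎

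Auxiliary variables let a clause specify only how many values of each block a Hall set uses. This adapts the familiar block-counting construction of depth-three circuits for majority.

**Theorem 2.** For $1\le r\le n$, $\mathrm{AllDifferent}_n$ has a decomposition with at most $n(n+1)^r$ auxiliary variables and at most
$$n^22^n(r+1)^{\lceil n/r\rceil}+rn(n+1)^r+1$$
clauses.

*Proof.* Split the values into $\lceil n/r\rceil$ blocks $J_i$ of size at most $r$. For each nonempty partial matching $F$ whose values lie in one block, introduce a variable $u_F$ and the clauses $\neg u_F\vee x_e$ for $e\in F$. Include the clause $\bigvee_bx_{1,b}$.

Now take any edge $(a,b)$, any set $P\subseteq[n]\setminus\{a\}$, and any integers $0\le c_i\le r$ with $\sum_ic_i<|P|$. Include the clause
$$\neg x_{a,b}\ \vee\ \bigvee_i\ \bigvee_{\substack{F\subseteq P\times(J_i\setminus\{b\})\\|F|=c_i+1}}u_F,\tag{2}$$
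where $F$ ranges over partial matchings. The counts are as stated.

Given a permutation $\pi$, make $u_F$ true exactly when $F\subseteq\pi$. If $\pi(a)=b$, then $\pi$ sends more than $c_i$ elements of $P$ into $J_i\setminus\{b\}$ for some $i$. So all clauses hold. Hence, if $\pi\subseteq D$, propagation neither fails nor removes an edge of $\pi$.

Suppose that $(a,b)\in D$ lies in no permutation contained in $D$. By Hall's theorem there is a set $P\not\ni a$ whose domains together contain fewer than $|P|$ values other than $b$. Let $c_i$ count those values in $J_i$. Every $F$ in the corresponding clause (2) contains an edge outside $D$. Propagation therefore falsifies each $u_F$ in that clause, and then $x_{a,b}$. If $D$ contains no permutation, this applies to every edge and $\bigvee_bx_{1,b}$ fails. ∎

**Example 1.** Let $n=5$, with blocks $\{1,2\},\{3,4\},\{5\}$. Take $(a,b)=(5,5)$, $P=\{1,2,3\}$ and counts $(1,1,0)$. Clause (2) removes 5 from $X_5$ whenever the domains of $X_1,X_2,X_3$ all lie in one of $\{1,3,5\}$, $\{1,4,5\}$, $\{2,3,5\}$ and $\{2,4,5\}$. One clause thus handles four Hall intervals of values, in the general sense of arbitrary value sets.

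Since $(r+1)^{1/r}\to1$, a sufficiently large fixed $r$ gives $(2+\varepsilon)^n$ clauses. Letting $r$ grow slowly gives $2^{n+o(n)}$ clauses within any superpolynomial budget of variables.

## 4 Optimality of base two

We now prove the main result.

**Theorem 3.** Every family of checkers for $\mathrm{AllDifferent}_n$ with $2^{o(n^{1/3}/\log n)}$ auxiliary variables has at least $2^{n-o(n)}$ clauses.

The proof rests on the following notion.

**Definition 2.** A cut $(S,T)$ *breaks* the edge $(a,b)$ if exactly one of $a\in S$ and $b\in T$ holds. A set $F$ of edges *blocks* a set $B$ of cuts if every cut in $B$ breaks some edge of $F$. A permutation *$w$-blocks* $B$ if some set of at most $w$ of its edges blocks $B$.

The pair $(\pi,(S,T))$ is *tight* if $T\subseteq\pi(S)$. The cut then breaks exactly one edge of $\pi$. We call the variable of that edge the *broken variable*.

**Example 2.** The cuts that remove a given edge $e$ are 1-blocked by every permutation containing $e$. On the other hand, $\pi$ does not $w$-block a set of cuts that contains $w+1$ cuts tight with $\pi$ and having different broken variables.

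We will find a large set of cuts that a checker divides into classes, at most one per clause and one extra. A large spread set of permutations will block each class with few edges. Lemma 3 shows that this takes $2^{n-o(n)}$ classes. Lemmas 1 and 2 supply the tight pairs that its proof needs.

In the three lemmas, $n\to\infty$ and $t,h$ are integers with
$$\log n\le t=o(n^{1/3}),\qquad|h-n/2|\le t.$$
All error terms are uniform over the sets $A$ and $B$.

**Lemma 1.** Let $A\subseteq\mathrm{Sym}(n)$ be 8-spread, with density $\alpha\ge2^{-t}$. Let $B$ be a set of pairs of $h$-subsets of $[n]$, with density $\beta\ge2^{-t}$. For a uniform $\pi\in A$ and an independent uniform $h$-subset $S$,
$$\Pr[(S,\pi(S))\in B]=(1+o(1))\beta.$$

*Proof.* Put $p(S,T)=\binom nh\Pr_{\pi\in A}[\pi(S)=T]$. Under the uniform measure on pairs, the probability we want is $\langle1_B,p\rangle$.

The function $p$ is the kernel of the operator $f\mapsto\mathbb E_{\pi\in A}(f\circ\pi)$, which preserves each $V_j$. Hence
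$$p=1+\sum_{j\ge1}p_j,\qquad p_j\in V_j\otimes V_j,\qquad\|p_j\|_2=\|M_{(n-j,j)}\|.$$

For $j>t$ we have $d_j\ge\binom nt/(n+1)\ge n^{2t/3}/(n+1)$. By (1),
$$\sum_{j>t}\|p_j\|_2^2\le2^t(n+1)n^{-2t/3}=o(4^{-t}).$$
By Cauchy–Schwarz these terms contribute $o(\beta)$.

Let $1\le j\le t$. Then $d_j\|p_j\|_2^2\le(C_1t/j)^j$ for an absolute constant $C_1$. This is Fact 1 when $j\le\frac18\ln(1/\alpha)$. Otherwise it follows from (1), since $1/\alpha<e^{8j}$. As $d_j\ge\frac12(n/j)^j$, we get
$$\|p_j\|_2^2\le2(C_1t/n)^j.\tag{3}$$

The uniform measures on the cube and on $h$-subsets give two invariant inner products on $W_j$. By Schur's lemma they are proportional. A generating product has squared norm $2^{-j}$ in the first, and
$$2^j(h)_j(n-h)_j/(n)_{2j}=(1+o(1))2^{-j}$$
in the second. So $p_j$ extends to a polynomial of degree at most $2j$ on $\{0,1\}^{2n}$ whose 2-norm is $(1+o(1))\|p_j\|_2$.

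The pairs of $h$-subsets form an $\Omega(1/n)$ fraction of this cube, and $n^{1/t}\le2$. Fact 3 with $q=t$ therefore gives $\|p_j\|_t=O(t^j\|p_j\|_2)$. By Hölder's inequality and (3),
$$|\langle1_B,p_j\rangle|\le\beta^{1-1/t}\|p_j\|_t=O(\beta)\,(C_1t^3/n)^{j/2}.$$
Since $t^3=o(n)$, the sum over $1\le j\le t$ is $o(\beta)$. ∎

The next lemma says that, given the permutation, a random tight pair does not favour particular variables.

**Lemma 2.** Let $A\subseteq\mathrm{Sym}(n)$ be 2-spread. Suppose that $A$ and $B\subseteq Y(n,h)$ both have density at least $2^{-t}$.

1. There are at least $|A|\,2^{n-O(t)}$ tight pairs in $A\times B$.
2. Choose one of them, $(\pi,(S,T))$, uniformly, and let $a_0$ be its broken variable. For $m\le2n^{1/3}$, choose distinct $a_1,\dots,a_m\in S\setminus\{a_0\}$ uniformly. Then $(\pi,a_0,\dots,a_m)$ is within total variation distance $o(1)$ of a uniform member of $A$ together with an independent uniform sequence of distinct variables.

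*Proof.* The tight pairs with permutation $\pi$ and broken variable $a$ correspond to the members of
$$\mathcal Z(\pi,a)=\{Z\subseteq[n]\setminus\{a\}:(Z\cup\{a\},\pi(Z))\in B\}.$$
To count them, add a point $*=n+1$. Define $\pi^a\in\mathrm{Sym}(n+1)$ by $\pi^a(a)=*$ and $\pi^a(*)=\pi(a)$, leaving the other edges unchanged. Put
$$B^+=\{(S,T\cup\{*\}):(S,T)\in B\}.$$
Its density $\beta^+$ among pairs of $(h+1)$-subsets of $[n+1]$ is at least $2^{-t}/5$. Moreover, $|\mathcal Z(\pi,a)|$ is the number of sets $S$ with $(S,\pi^a(S))\in B^+$.

Let $\Gamma$ contain at least half of $A\times[n]$. The set $A^+=\{\pi^a:(\pi,a)\in\Gamma\}$ has density at least $2^{-t}/4$. We claim that it is 8-spread. Consider a partial matching $F$ of size $j\ge1$.

- If $F$ avoids $*$, then $F\subseteq\pi^a$ implies $F\subseteq\pi$. The probability of this in $A^+$ is at most $2\cdot2^j/(n)_j\le2^{j+1}(j+1)/(n+1)_j$.
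- If $F$ touches $*$, then $F\subseteq\pi^a$ is either impossible, or prescribes $j-1$ edges of $\pi$ and then determines $a$. The probability is at most $2\cdot2^{j-1}/(n\,(n)_{j-1})\le2^{j+1}/(n+1)_j$.

Both bounds are at most $8^j/(n+1)_j$, which proves the claim.

Apply Lemma 1 with parameters $n+1$, $h+1$ and $t+3$. It shows that the average of $|\mathcal Z(\pi,a)|$ over every such $\Gamma$ is $(1+o(1))\sigma$, where
$$\sigma=\beta^+\binom{n+1}{h+1}\ge2^{n-O(t)}.$$
Taking $\Gamma=A\times[n]$ proves part 1. Every subset of $A\times[n]$, or its complement, is an admissible $\Gamma$. So the distribution of $(\pi,a_0)$ is within $o(1)$ of uniform. Also, $|\mathcal Z(\pi,a_0)|\ge\sigma/n$ with probability $1-O(1/n)$.

Fix $(\pi,a_0)$ with this last property. Let $Z,Z'$ be independent uniform members of $\mathcal Z(\pi,a_0)$, and put $\Delta=4|Z\cap Z'|/n-1$. Let $\chi^2$ be the chi-squared divergence of $(a_1,\dots,a_m)$ from a uniform sequence of distinct elements of $[n]\setminus\{a_0\}$. Since $(h)_m=(1+o(1))(n/2)^m$,
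$$1+\chi^2=\frac{(n-1)_m\,\mathbb E\,(|Z\cap Z'|)_m}{(h)_m^{\,2}}\le(1+o(1))\,\mathbb E\,e^{m\Delta}.$$

For two independent uniform subsets of $[n]\setminus\{a_0\}$, Hoeffding's lemma gives $\mathbb E\,e^{\theta\Delta}\le e^{2\theta^2/n}$ for $\theta\ge0$. Our family has density $2^{-O(t)}$ among all subsets. Taking $\theta=\sqrt{nt}$, we therefore have $\mathbb E\,e^{\theta\Delta}\le2^{O(t)}$ for $Z,Z'$. As $m\le\theta$, Jensen's inequality gives
$$\mathbb E\,e^{m\Delta}\le2^{O(tm/\theta)}=2^{O(m\sqrt{t/n})}=1+o(1).$$
Thus $\chi^2=o(1)$, which proves part 2. ∎

We come to the switching argument. With too few classes, many cuts in one class are tight with the same permutation and have the same broken variable. Exchanging two values then forces a random edge into a small blocking set, which cannot happen often.

**Lemma 3.** Let $A$ and $B$ be as in Lemma 2. Suppose that $B$ is partitioned into $s$ classes and that every $\pi\in A$ $t$-blocks every class. Then $s\ge2^{n-o(n)}$.

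*Proof.* Suppose instead that $s\le2^{(1-\varepsilon)n}$ for a fixed $0<\varepsilon<1$ and arbitrarily large $n$. Write $[y]$ for the class of $y$. For each $\pi\in A$ and each class, fix a blocking set $F(\pi,[y])\subseteq\pi$ with at most $t$ edges.

Let $k=\lfloor n^{1/3}\rfloor$ and $m=2k-1$. Sample $\pi$, $y=(S,T)$ and $a_0,\dots,a_m$ as in Lemma 2, and put $Z=S\setminus\{a_0\}$. Let $G$ be the group generated by the transpositions of the $k$ pairs
$$\{a_0,a_1\},\ \{a_2,a_3\},\ \dots,\ \{a_{m-1},a_m\}.$$
Choose $\pi'$ uniformly in $A\cap\pi G$. We bound from both sides the probability of the event
$$\mathcal E:\qquad\pi'(a_0)=\pi(a_1)\quad\text{and}\quad(a_0,\pi'(a_0))\in F(\pi',[y]).$$

*The event is rare.* Record the initial sample as $y$, $\pi$, the unordered first pair, and $(a_2,\dots,a_m)$. This record is uniform subject to the following conditions:

- $y\in B$, $\pi\in A$ and $T\subseteq\pi(S)$;
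- the selected variables are distinct elements of $S$;
- the first pair contains the broken variable.

Replacing $\pi$ by any member of $A\cap\pi G$ preserves these conditions. Hence the record with $\pi'$ in place of $\pi$ has the same distribution.

Call the other member of the first pair the *partner* of the broken variable. Given $\pi$ and $y$, the partner is uniform among $h$ variables. So its edge lies in $F(\pi,[y])$ with probability at most $t/h$, and the same bound holds for $\pi'$. On $\mathcal E$, the broken variable of $(\pi',y)$ is $a_1$ and its partner is $a_0$. Therefore
$$\Pr[\mathcal E]\le t/h=o(1).\tag{4}$$

*The first pair can usually be switched.* Identify the coset $\pi G$ with $\{0,1\}^k$. Call a pair *balanced* if each of its two positions occurs in at least a third of $A\cap\pi G$.

First let $\pi\in A$ be uniform and independent of a uniform sequence of distinct variables. For fixed $G$, the cosets in which $A$ has density below $2^{-t}/n$ contain at most a $1/n$ fraction of $A$. In any other coset, a uniform member of $A\cap\pi G$ has entropy at least $k-t-\log n$. By subadditivity, only $O(t)$ pairs are then unbalanced. The pairs are exchangeable, so the first is unbalanced with probability at most $1/n+O(t/k)=o(1)$.

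By Lemma 2, the first pair is also balanced with probability $1-o(1)$ in our experiment. When it is balanced, $\pi'(a_0)=\pi(a_1)$ has conditional probability at least $1/3$.

*The class often contains a second cut.* Condition on $\pi$, $a_0$, $(a_2,\dots,a_m)$ and $[y]$. Then $Z$ is uniform in
$$\mathcal T=\big\{Z'\in\mathcal Z(\pi,a_0):\ a_2,\dots,a_m\in Z',\ \ (Z'\cup\{a_0\},\pi(Z'))\in[y]\big\},$$
and $a_1$ is uniform in $Z\setminus\{a_2,\dots,a_m\}$.

The conditioning has at most $|A|n^ms$ outcomes. The probability of each is at most $|\mathcal T|$ divided by the number of tight pairs. By Lemma 2,
$$\Pr\big[|\mathcal T|\le2^{\varepsilon n/2}\big]\le\frac{n^ms\,2^{\varepsilon n/2}}{2^{n-O(t)}}=o(1).$$

Let $I$ be the intersection of the members of $\mathcal T$. Then $|\mathcal T|\le\binom n{h-|I|}$. So $|\mathcal T|>2^{\varepsilon n/2}$ implies $h-|I|\ge\gamma n$, for some $\gamma=\gamma(\varepsilon)>0$. It follows that, with probability at least $\gamma-o(1)$, we have $a_1\notin I$. In that case some $Z'\in\mathcal T$ omits $a_1$.

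*The event is common.* With probability at least $\gamma/3-o(1)$, such a $Z'$ exists and $\pi'(a_0)=\pi(a_1)$. Consider the cut $y'=(Z'\cup\{a_0\},\pi(Z'))$, which lies in $[y]$. We check which edges of $\pi'$ it breaks.

- Outside the selected pairs, $\pi'$ agrees with $\pi$, and no edge is broken.
- Every selected pair except the first lies in $Z'$. Its two edges are unbroken in either position.
- The edge $(a_1,\pi(a_0))$ has both ends outside the cut, so it is unbroken.

Thus $y'$ breaks only $(a_0,\pi(a_1))$. This edge must belong to $F(\pi',[y])$, so $\mathcal E$ occurs. Hence $\Pr[\mathcal E]\ge\gamma/3-o(1)$, contradicting (4). ∎

It remains to extract $A$, $B$ and the classes from a checker.

*Proof of Theorem 3.* Let the checker have $v$ auxiliary variables and $s$ clauses. A *symbol* is a literal or the failure sign $\bot$, so there are $N=2(v+n^2)+1$ symbols. A clause yields each of its literals from the negations of its other literals. It yields $\bot$ from the negations of all its literals. We call these negations the *premises*.

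Put $U_0(D)=\rho(D)$. Let $U_{i+1}(D)$ consist of $\rho(D)$ and all symbols yielded from premises in $U_i(D)$. These sets increase, and they are stable from $i=N$ onwards. Unit propagation fails exactly when $\bot\in U_N(D)$.

Set
$$M=N(N+1),\qquad w=\lceil\log M\rceil,\qquad Y=Y(n,\lfloor n/2\rfloor).$$
The assumption on $v$ gives $w\log n=o(n^{1/3})$.

*Discarding thin sets.* For a symbol $g$, a round $0\le i\le N$ and a partial matching $F$ with $|F|\le w$, consider the set
$$\{y\in Y:\ g\in U_i(D_y)\text{ and }y\text{ breaks no edge of }F\}.\tag{5}$$
There are at most $M(n^2+1)^w$ such sets. Put
$$\eta=\frac{5^{-w}}{2M(n^2+1)^w}=2^{-O(w\log n)}.$$
Start with $\Omega=Y$. While some set (5) meets $\Omega$ in a nonempty set of density below $\eta$ in $Y$, delete that intersection from $\Omega$. Each set is used at most once, so at most a $5^{-w}/2$ fraction of $Y$ is deleted.

For any $F$ as above, at least a $5^{-w}$ fraction of $Y$ has $F\subseteq S\times T$. So no permutation $w$-blocks $\Omega$. Define
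$$B_{g,i}=\{y\in\Omega:g\in U_i(D_y)\}.$$

*The first unblocked symbol.* Call $g$ *absent* at a permutation $\pi$ if $g\notin U_N(\pi)$. If $g$ is absent at $\pi$, then $\pi$ $w$-blocks $B_{g,0}$. Indeed, this set is empty unless $g=\neg x_e$. In that case $e\in\pi$, and every member of the set breaks $e$.

On the other hand, $\bot$ is absent at $\pi$, and $B_{\bot,N}=\Omega$ is not $w$-blocked. So for each $\pi$ we can choose $(g,i)$, with $i\ge1$ as small as possible, such that $g$ is absent at $\pi$ and $\pi$ does not $w$-block $B_{g,i}$. One pair $(g,i)$ is chosen by a set $E$ of permutations of density at least $1/M$. Fix this pair.

The set $B_{g,i}$ is the union of at most $s+1$ parts. One is $B_{g,0}$. For each clause that can yield $g$, there is also the set of $y\in\Omega$ for which all the premises lie in $U_{i-1}(D_y)$.

Every $\pi\in E$ $w$-blocks every part. We have seen this for $B_{g,0}$. For a clause, some premise $g'$ is absent at $\pi$, because $g$ is. The part is then contained in $B_{g',i-1}$, which is $w$-blocked by the minimality of $i$.

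*Passing to a spread set.* For a partial matching $F$, let $\alpha(F)$ be the density of $E$ among the permutations containing $F$. Choose $F$ to maximise $\alpha(F)/2^{|F|}$. Comparison with the empty matching gives $\alpha(F)\ge2^{|F|}/M$, so $|F|\le w$.

Take the members of $E$ that contain $F$, and delete the endpoints of $F$. With $n'=n-|F|$, this gives a set $A\subseteq\mathrm{Sym}(n')$ of density at least $1/M$. By the maximality of $F$, the set $A$ is 2-spread.

Since $F$ lies in a member of $E$, it does not block $B_{g,i}$. By the construction of $\Omega$, the cuts in $B_{g,i}$ that break no edge of $F$ have density at least $\eta$ in $Y$. At least a $2^{-w}$ fraction of them agree on which edges of $F$ lie in $S\times T$.

Keep these cuts and delete the endpoints of $F$. We obtain a set $B\subseteq Y(n',h')$ of density at least $2^{-w}\eta$, where $|h'-n'/2|\le w$. The parts above induce a partition of $B$ into at most $s+1$ classes. The kept cuts break no edge of $F$, so every member of $A$ still $w$-blocks every class.

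Lemma 3 now applies with $t=O(w\log n)=o(n^{1/3})$. It gives $s+1\ge2^{n'-o(n')}=2^{n-o(n)}$. ∎

Bessiere et al. also consider checkers that signal failure by falsifying an output variable $z$. The same proof covers them, with $\neg z$ in place of $\bot$.

## 5 Consequences for decompositions and circuits

Theorems 2 and 3 together give the last two rows of the table in Section 1. In particular, 2 is the infimum of the constants $b$ for which $\mathrm{AllDifferent}_n$ has decompositions with polynomially many auxiliary variables and $O(b^n)$ clauses. The lower bound also applies to the global cardinality constraint, which includes $\mathrm{AllDifferent}_n$ as a special case.

The two theorems have a counterpart for circuits, in which $\wedge$-gates play the role of auxiliary variables.

**Corollary 1.** Consider monotone circuits of unbounded fan-in that decide whether a bipartite graph with $n$ vertices on each side has a perfect matching. With $2^{o(n^{1/3}/\log n)}$ $\wedge$-gates, at least $2^{n-o(n)}$ $\vee$-gates are necessary. For every $\varepsilon>0$, polynomially many $\wedge$-gates and $O((2+\varepsilon)^n)$ $\vee$-gates suffice, even in depth three.

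*Proof.* Take a circuit with $v$ $\wedge$-gates and $s$ $\vee$-gates. Adding one gate if necessary, we may assume that its output is an $\wedge$-gate $z$. Each predecessor of an $\wedge$-gate $g$ computes a disjunction of inputs and earlier $\wedge$-gates. Write a clause saying that $g$ implies this disjunction, and add the unit clause $z$.

If the circuit accepts $D$, its gate values satisfy the clauses. If it rejects $D$, propagation falsifies every $\wedge$-gate of value 0 and then fails. So we have a checker with $O(v+1)$ auxiliary variables and $O((v+1)(s+v+n^2))$ clauses. Theorem 3 gives the lower bound.

For the upper bound, use the blocks of Theorem 2 with a large fixed $r$. Take the conjunction, over all $P\subseteq[n]$ and all counts with $\sum_ic_i<|P|$, of
$$\bigvee_i\ \bigvee_{\substack{F\subseteq P\times J_i\\|F|=c_i+1}}\ \bigwedge_{e\in F}x_e.$$
The bottom gates are shared. Correctness follows from Hall's theorem as before. ∎

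## 6 Conclusions and Future Work

Auxiliary variables reduce the base of the exponential cost of decomposing AllDifferent from 4 to 2. Polynomially many bring it arbitrarily close to 2, and $2^{o(n^{1/3}/\log n)}$ cannot take it lower.

Two questions remain. We do not know whether one fixed polynomial number of auxiliary variables is enough for $2^{n+o(n)}$ clauses. We also do not know whether the base stays at 2 when their number is unrestricted. Dynamic programming over subsets gives monotone circuits of size $O(n2^n)$ for bipartite perfect matching, so a positive answer would determine its monotone circuit complexity up to a factor $2^{o(n)}$.

## References

- F. Bacchus. GAC via unit propagation. *CP*, 2007.
- C. Bessiere, G. Katsirelos, N. Narodytska and T. Walsh. Circuit complexity and decompositions of global constraints. *IJCAI*, 2009. arXiv:0905.3757.
- B. Cavalar, M. Göös, A. Riazanov, A. Sofronova and D. Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.
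- G. Emdin, A. S. Kulikov, I. Mihajlin and N. Slezkin. CNF encodings of parity. *MFCS*, 2022.
- Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electronic Journal of Combinatorics*, 23(1), 2016.
- A. Garg, M. Göös, P. Kamath and D. Sokolov. Monotone circuit lower bounds from resolution. *Theory of Computing*, 16, 2020.
- D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.
- G. D. James. *The Representation Theory of the Symmetric Groups*. Springer, 1978.
- P. Keevash and N. Lifshitz. Sharp hypercontractivity for symmetric groups and its applications. arXiv:2307.15030, 2023.
- P. Kučera and P. Savický. Bounds on the size of PC and URC formulas. arXiv:2001.00819, 2020.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
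- R. Raz and A. Wigderson. Monotone circuits for matching require linear depth. *Journal of the ACM*, 39(3), 1992.
- A. A. Razborov. Lower bounds on monotone complexity of the logical permanent. *Matematicheskie Zametki*, 37(6), 1985.
- J.-C. Régin. A filtering algorithm for constraints of difference in CSPs. *AAAI*, 1994.
- T. Rothvoß. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), 2017.
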